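# The minimax rate of the fair projection in instrumental regression with many protected groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural function can be made fair by projecting it onto the functions that ignore the sensitive attribute. Centorrino, Florens and Loubes bound the error of this projection by the error of the unconstrained estimator. We determine how far this bound can be improved when the attribute is exogenous and defines $G$ groups of $m$ observations each. The model is a mildly ill-posed instrumental regression with a scalar regressor and instrument, both uniformly distributed. The unknown operator of each group lies within relative distance $\theta\in(0,1)$ of a known operator that is diagonal in a wavelet basis. Write $n^{-b/(1+b)}$ for the usual rate with $n=mG$ observations, and let $L=\max\{0,\log(G/m^b)\}$. For all $m$ and $G$, the minimax squared error is of order
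$$n^{-b/(1+b)}+m^{-b}\exp\Big(-2\sqrt{b\log(\theta^{-2})\,L}\Big)+\theta^{2m},$$
up to a power of $1+L$ in the middle term. Thus the full sample rate is attainable exactly when $G=O(m^b)$, and further groups reduce the error more slowly than any power of their number. On a subclass where the lower bound already holds, the fair solution of the structural equation can be estimated at a polynomial rate with two observations per group.

## 1 Introduction

Fairness requirements often concern several attributes at once. Crossing gender, origin, age and place of residence produces many protected groups, each with few observations. We refer to [2] for a discussion of why such subgroups matter. An institution that wants a single score for all groups may hope that their small size is harmless, since it never has to report a score for any one of them.

Consider a university that scores applicants using a characteristic $Z$, such as hours of preparation. Let $S\in\{1,\dots,G\}$ be the protected group. Preparation is a choice, so the score is learned with an instrument $W$ from the model
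$$Y=\varphi_\dagger(Z,S)+U,\qquad E[U\mid W,S]=0. \tag{1}$$
This is a linear inverse problem $K\varphi_\dagger=r$. Centorrino, Florens and Loubes [1] describe fair scores as the null space $\mathcal N(F)$ of a linear operator, and consider two such spaces.

**Definition 1.1 (Statistical parity).** A score $\varphi$ satisfies statistical parity if $E[\varphi(Z,S)\mid S]$ is constant.

**Definition 1.2 (Irrelevance in prediction).** A score satisfies irrelevance in prediction if it is a function of $Z$ alone.

They propose two fair versions of $\varphi_\dagger$. The *fair projection* $P\varphi_\dagger$ is its orthogonal projection onto $\mathcal N(F)$. The *fair solution* $\varphi_{K_F}$ minimizes $\|K\varphi-r\|$ over $\mathcal N(F)$. Their rate for the first [1, Theorem 4.1] treats $K$ as known and follows from
$$\|P\hat\varphi-P\varphi_\dagger\|\le\|\hat\varphi-\varphi_\dagger\|. \tag{2}$$

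We ask how much is lost in (2). We use the mildly ill-posed model of Section 3, with $m$ observations per group, in which the operators of the groups are unknown relative perturbations of a known one. The worst-case mean square of the right side of (2) is then at best of order $m^{-b/(1+b)}$, where $b$ depends on smoothness and ill-posedness. Under Definition 1.2 the projection averages over groups, and with known operators the rate improves to $n^{-b/(1+b)}$, where $n=mG$.

Our main result, Theorem 4.1, gives the minimax risk with unknown operators for all $m$ and $G$, up to a logarithmic factor. The full improvement survives until $G$ is of order $m^b$. Past this point the gain from further groups is only exponential in $\sqrt{\log(G/m^b)}$, and we find the exact constant in that exponent. If $m$ is bounded, no estimator is uniformly consistent.

For rates in nonparametric instrumental regression we refer to [3, 4, 5, 6], and for a single inverse problem with a noisy operator to [7]. These works estimate the whole solution of one equation. Minimax rates for fair regression without endogeneity are given in [8, 9]. The closest problems we know of are those of [10] and [11]. The first estimates a scalar average treatment effect over $d$ strata, and places its risk between $d^2/(n\log n)^2+1/n$ and $d^2/n^2+1/n$. The second has many small instrument cells, which share one structural function. Here every group has its own function and its own ill-posed operator. We know of no earlier minimax rate for the average of their solutions.

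Several of our tools are borrowed. Unbiased estimation of a polynomial approximation, paired with a moment matching lower bound, goes back to [12]. Related estimators of high order appear in [13, 14]. Lemma 4.5 is a form of the information-percolation bound of [15, 16]. Exponentially small identification gaps, like our term $\theta^{2m}$, are familiar in nonlinear panel models [17]. The main new step is a family of instrumental models in which each coefficient of $P\varphi_\dagger$ is linked to the reduced form only through a long chain of random first stage perturbations. Many chains share the same frequencies, which is what makes the lower bound match the upper bound.

Unless stated otherwise, fairness refers to Definition 1.2.

## 2 Examples in Econometrics

### 2.1 Linear IV model with many groups

Let $\varphi_\dagger(z,s)=\varphi_sz$. Suppose that $Z$ is independent of $S$ and that $E[W^2\mid S]=1$. Put $K_s=E[ZW\mid S=s]$ and $r_s=E[YW\mid S=s]$. With the moment conditions $K_s\varphi_s=r_s$, the slopes of the fair projection and of the fair solution are
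$$\frac1G\sum_s\frac{r_s}{K_s}\qquad\text{and}\qquad\frac{\sum_sK_sr_s}{\sum_sK_s^2}.$$
The first is a mean group estimand [18] and requires one inversion per group. The second requires one inversion after averaging, and its numerator and denominator have unbiased estimators as soon as $m\ge2$.

### 2.2 A nonlinear IV model with a categorical sensitive attribute

In model (1), let $Z,W\in[0,1]$ and write
$$\varphi_s=\varphi_\dagger(\cdot,s),\qquad K_sh=E[h(Z)\mid W=\cdot\,,S=s],\qquad r_s=E[Y\mid W=\cdot\,,S=s].$$
The groups have equal population shares. We observe $m$ independent copies of $(Y,Z,W)$ in each group, independently across groups. If $Z$ has density $f_s$ in group $s$ and is uniform in the whole population, then
$$P\varphi_\dagger=E[\varphi_\dagger(Z,S)\mid Z=\cdot\,]=\frac1G\sum_{s=1}^Gf_s\,K_s^{-1}r_s .$$
This is the model studied below.

## 3 Fairness for Many Inverse Problems

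Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Fix the Haar basis or a periodized Daubechies basis, and write $L^2[0,1]=\bigoplus_{l\ge0}\mathcal V_l$. Here $\mathcal V_0$ consists of the constants, and $\mathcal V_l$ is spanned by $2^{l-1}$ wavelets for $l\ge1$. We use two standard properties, valid for some constant $A\ge1$.

- The basis functions $\psi$ of $\mathcal V_l$ satisfy $\sum_\psi\psi(z)^2\le A2^l$ for all $z$.
- If $2^l\ge A$, at least $2^l/A$ of them are supported in disjoint subintervals of $[0,1/2]$.

Fix $t>0$ and let $\|h\|_t^2=\sum_l2^{2lt}\|h_l\|^2$, where $h_l$ is the component of $h$ in $\mathcal V_l$. For real $J>0$, let $\Pi_J$ be the projection onto the levels with $2^l\le J$. Then
$$\|h-\Pi_Jh\|\le J^{-t}\|h\|_t. \tag{3}$$
For an operator $D$, let $\|D\|_*$ be the larger of its operator norms for $\|\cdot\|$ and for $\|\cdot\|_t$.

The known reference operator $K_0$ multiplies $\mathcal V_l$ by $\lambda_l$, where
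$$\lambda_0=1,\qquad A^{-1}2^{-al}\le\lambda_l\le A2^{-al},\qquad a>1/2.$$
The condition $a>1/2$ says that $K_0$ is Hilbert–Schmidt. We require its kernel $p_0(z,w)$ to be at least $1/2$, so that $p_0$ is a density with uniform marginals.

**Example 3.1.** Take the Haar basis and $\lambda_l=2^{-al}/2$ for $l\ge1$. Then $K_0=\sum_{l\ge0}(\lambda_l-\lambda_{l+1})\Pi_{2^l}$. This is the first stage in which $Z$ is uniform on a dyadic interval of random length containing $W$. Its kernel is at least $1-\lambda_1\ge1/2$.

Fix $\theta\in(0,1)$. We assume the following for every $s$.

- **[H1]** In group $s$, $W$ is uniform, $E[Y^2\mid W,S=s]\le1$, and $r_s=K_s\varphi_s$ with $\|\varphi_s\|_t\le1$.
- **[H2]** $K_s=K_0(\mathrm{Id}-D_s)$ with $\|D_s\|_*\le\theta$. The number $\theta$ measures how much the first stage may vary between groups.
- **[H3]** $G^{-1}\sum_sf_s=1$, and multiplication by $f_s$ has $\|\cdot\|_*$-norm at most $2$.

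Let $\mathcal P$ be the class of these models. Let $\mathcal P^\circ$ be the subclass in which $f_s=1$ and each $D_s$ maps each $\mathcal V_l$ into itself.

On $\mathcal P^\circ$, the singular values of $K_s$ on $\mathcal V_l$ lie between $(1-\theta)\lambda_l$ and $(1+\theta)\lambda_l$. Hence $\|(K_s^*K_s)^{-t/(2a)}\varphi_s\|$ is uniformly bounded, and Assumptions [A1]–[A3] of [1] hold with source exponent $\min(t/a,2)$. All our lower bounds are proved in this subclass.

We write $\chi_s=(\mathrm{Id}-D_s)\varphi_s$. Then $r_s=K_0\chi_s$, $\|\chi_s\|_t\le2$, and
$$P\varphi_\dagger=\frac1G\sum_s\sum_{k\ge0}f_sD_s^k\chi_s. \tag{4}$$
The letters $c,C$ denote positive constants that depend only on $(a,t,\theta,A)$.

## 4 Limits of full fairness IV approximation

### 4.1 Projection onto fairness

For a class $\mathcal Q$, define the minimax risk
$$R(\mathcal Q)=\inf_{\hat g}\sup_{\mathcal Q}E\|\hat g-P\varphi_\dagger\|^2 .$$
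Set
$$b=\frac{2t}{2a+1},\qquad\kappa=\log\frac1{\theta^2},\qquad L=\max\Big\{0,\log\frac G{m^b}\Big\},\qquad T=m^{-b}e^{-2\sqrt{b\kappa L}}.$$

**Theorem 4.1 (Minimax rate of the fair projection).** *In the setting of Section 3, for all integers $m,G\ge1$ and $n=mG$,*
$$c\Big\{n^{-\frac b{1+b}}+(1+L)^{-3b/2}\,T+\theta^{2m}\Big\}\le R(\mathcal P^\circ)\le R(\mathcal P)\le C\Big\{n^{-\frac b{1+b}}+(1+L)^{b+2}\,T+\theta^{2m}\Big\}.$$

The first term is the usual rate $n^{-2t/(2t+2a+1)}$. It dominates when $G\le m^b$. When $G>m^b$ it equals $m^{-b}e^{-bL/(1+b)}$, which is negligible against the second term as $L\to\infty$. This gives the following consequences.

**Corollary 4.2.** *Let $R$ denote either $R(\mathcal P^\circ)$ or $R(\mathcal P)$, and let $n\to\infty$.*

1. *$R=O(n^{-b/(1+b)})$ if and only if $G=O(m^b)$.*
2. *If $\log G/\log n\to\gamma<1$, then $R=n^{-\min\{b/(1+b),\;b(1-\gamma)\}+o(1)}$.*
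3. *If $m$ is fixed, then $c\theta^{2m}\le R\le C\theta^{2m}$ for all sufficiently large $G$.*

**Remark 4.3.** If the operators $K_s$ are known, the rate $n^{-b/(1+b)}$ is attained for every $m\ge1$, as shown at the end of Section 5. The last two terms are therefore the cost of not knowing the first stages. They appear for every fixed $\theta>0$, however small.

**Remark 4.4.** For $G=1$, the proof of Proposition 4.6 below gives a prior on centered functions whose Bayes risk is at least $cm^{-b/(1+b)}$. Using this prior independently in each group gives the same lower bound for estimating $\varphi_\dagger$. No argument based on (2) can therefore give a better rate.

These functions already satisfy Definition 1.1, so the bound also applies to the projection onto statistical parity. On $\mathcal P^\circ$ it is attained by estimating each $\varphi_s$ separately, using Theorem 4.1 with $G=1$, and then projecting. On this class, (2) loses nothing in rate for Definition 1.1.

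We now prove the lower bound of Theorem 4.1. The upper bound is proved in Section 5. The first lemma follows the method of [15, 16], and we include its short proof.

**Lemma 4.5.** *Consider a finite multigraph with a root $o$ of sign $+1$ and independent uniform signs at the other vertices. Given the signs, each edge $e$ yields an independent observation. Its density is $p_{e,+}$ or $p_{e,-}$, according to the product of the signs at the ends of $e$. Suppose that $\int(\sqrt{p_{e,+}}-\sqrt{p_{e,-}})^2\le\eta_e$. If a vertex $v\ne o$ satisfies*
$$\sum_{\text{simple paths from }v\text{ to }o}\ \prod_{e\in\text{path}}\eta_e\le\frac18,$$
*then every guess of the sign of $v$ is wrong with probability at least $1/4$.*

*Proof.* Fix an edge and let $p_u=up_++(1-u)p_-$. The Cauchy–Schwarz inequality gives $(\sqrt{p_+}+\sqrt{p_-})^2\le p_u/(u(1-u))$. Hence
$$\frac{d^2}{du^2}\mathrm{KL}(p_u\,\|\,p_{u_0})=\int\frac{(p_+-p_-)^2}{p_u}\le\frac{\eta_e}{u(1-u)}.$$
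The divergence between Bernoulli laws with parameters $u$ and $u_0$ has second derivative $1/(u(1-u))$. Both divergences vanish at $u_0$, together with their first derivatives. So the first is at most $\eta_e$ times the second.

Let $V$ be the sign of $v$, $X_e$ the product of the signs on $e$, $O_e$ the observation on $e$, and $O'$ the other observations. Averaging the last comparison, and using data processing when $\eta_e>1$, gives
$$I(V;O_e\mid O')\le\min(\eta_e,1)\,I(V;X_e\mid O').$$
The right side is the information in an observation that reveals $X_e$ with probability $\min(\eta_e,1)$ and otherwise reveals nothing. By the chain rule, replacing the edge observations one at a time by such observations cannot decrease the information about $V$.

After all replacements, $V$ is conditionally uniform unless a path of revealed edges joins $v$ to $o$. Indeed, without such a path we can flip every sign in the component of $v$. By the union bound the information is at most $(\log2)/8$. Pinsker's inequality then shows that the error probability $u$ of any guess satisfies $2(u-1/2)^2\le1/8$. ∎

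We also use the following consequence of [19, Theorem 4.6.1]. There is an absolute constant $c_1\in(0,1)$ such that, if $\Xi$ is an $N\times M$ matrix of independent uniform signs, $0<\delta\le1$ and $M\le c_1\delta^2N$, then
$$\Pr\big(\|N^{-1}\Xi'\Xi-\mathrm{Id}\|>\delta\big)\le2e^{-c_1\delta^2N}. \tag{5}$$

**Proposition 4.6.** *Let $k=\lfloor\sqrt{bL/\kappa}\rfloor$ and $q=(G/m^b)^{1/(b+k+1)}$. Then*
$$R(\mathcal P^\circ)\ge c\,\theta^{2k}\,\{(k+1)(1+L)\,mq\}^{-b}.$$

*Proof.* **Step 1: parameters.** Put $m'=2m+2\log(40G)$. Since $\log G\le L+b\log m$, we have $m'\le Cm(1+L)$. Note also that $mq\ge1$. Let $J=2^l$ be the least power of two such that
$$J^{2a+1}\ge B(k+1)m'q. \tag{6}$$
The large constant $B\ge1$ is fixed at the end of Step 3. Until then, no other constant depends on it.

If $G\le m^b$, then $k=0$ and $mq=n^{1/(1+b)}$. Otherwise $q=e^{L/(b+k+1)}$. In both cases $mq\ge c\,m^{1/(1+b)}e^{c\sqrt L}$, whereas $k+1+\log G\le C(1+L+\log m)$. Therefore
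$$k+1+\log G\le C_\zeta J^\zeta\quad\text{for every }\zeta>0,\qquad\text{and}\qquad J^{2a+1}\ge B. \tag{7}$$
Define
$$\delta=\frac1{10(k+1)},\qquad N=\Big\lfloor\frac J{A(k+1)}\Big\rfloor,\qquad M=\lfloor c_1\delta^2N\rfloor,$$
$$\vartheta=\frac\theta{1+\delta},\qquad\epsilon=\frac{1-\theta}2J^{-t},\qquad\lambda=\lambda_l,\qquad\tau=\frac1{4A\lambda J}.$$
By (7), for large $B$ we have $N\ge J/(2A(k+1))$ and $M\ge c_1\delta^2N/2\ge1$.

**Step 2: the prior.** Choose wavelets $\psi_v\in\mathcal V_l$ supported in disjoint intervals $I_v\subset[0,1/2]$. Arrange their indices in disjoint layers: a layer $\mathcal I_0=\{1,\dots,M\}$, and layers $\mathcal I_1,\dots,\mathcal I_k$ of size $N$.

Draw independent uniform signs $\omega_j$ and $\sigma^s_{vj}$, for $j\le M$, $s\le G$ and $v\in\mathcal I_1\cup\dots\cup\mathcal I_k$. Define linear maps from $\mathbb R^M$ to $\mathcal V_l$ by
$$Q_{s0}e_j=\omega_j\psi_j,\qquad Q_{si}e_j=N^{-1/2}\sum_{v\in\mathcal I_i}\sigma^s_{vj}\psi_v\quad(1\le i\le k).$$
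With $\mathbf 1$ the vector of ones, set
$$D_s=\vartheta\sum_{i=1}^kQ_{s,i-1}Q_{si}^*,\qquad\chi_s=\epsilon M^{-1/2}Q_{sk}\mathbf 1 .$$
Thus $\chi_s$ lies in the last layer, and $D_s$ moves each layer to the preceding one.

Let $d^s_{vv'}=\langle\psi_v,D_s\psi_{v'}\rangle$, and let $\bar d^s_{vv'}$ be its truncation to $[-\tau,\tau]$. In group $s$, let $(Y,Z,W)$ have density
$$p_s(y,z,w)=p_0(z,w)-\lambda\sum_{v,v'}\bar d^s_{vv'}\psi_v(w)\psi_{v'}(z)+2\lambda y\,\chi_s(w)1\{z>1/2\} \tag{8}$$
with respect to the uniform law on $\{-1,1\}\times[0,1]^2$.

The second term of (8) vanishes for $z>1/2$ and has modulus at most $\lambda\tau AJ=1/4$. The coefficients of $\chi_s$ have modulus at most $\epsilon\le1$, so the third term has modulus at most $2\lambda\sqrt{AJ}$. Since $a>1/2$, this is at most $1/4$ for large $B$. Hence $p_s\ge1/4$. The wavelets have mean zero, so $Z$ and $W$ are uniform, and $r_s=\lambda\chi_s=K_0\chi_s$.

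Let $\Omega$ be the event that no entry is truncated and that $\Gamma_{si}=Q_{si}^*Q_{si}$ satisfies $\|\Gamma_{si}-\mathrm{Id}\|\le\delta$ for all $s$ and $i$. We have
$$\delta^2N\ge cJ/(k+1)^3,\qquad\tau^2N\ge cJ^{2a-1}/(k+1).$$
Entries between layers $0$ and $1$ have modulus at most $N^{-1/2}$, which is at most $\tau$ for large $B$. Each entry between two other consecutive layers is $\vartheta/N$ times a sum of $M\le N$ independent signs. By (5), Hoeffding's inequality and (7),
$$\Pr(\Omega^c)\le2Gk\big\{e^{-c_1\delta^2N}+N^2e^{-\tau^2N/2}\big\}\le\frac1{20}$$
for large $B$.

On $\Omega$, (8) gives $K_s=K_0(\mathrm{Id}-D_s)$. The summands of $D_s$ act on orthogonal subspaces and have orthogonal ranges, all in $\mathcal V_l$. Hence $\|D_s\|_*\le\vartheta(1+\delta)=\theta$. Also $\varphi_s=\sum_{i=0}^kD_s^i\chi_s$ satisfies $\|\varphi_s\|_t\le2\epsilon J^t/(1-\theta)=1$. So on $\Omega$ the model belongs to $\mathcal P^\circ$.

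**Step 3: no sign $\omega_j$ can be recovered.** Suppose that in each group we observe an independent Poisson process of intensity $m'p_s$. We use the whole prior, without conditioning on $\Omega$. Fix $j$, and reveal all signs $\omega_{j'}$ and $\sigma^s_{vj'}$ with $j'\ne j$.

The remaining signs sit on a graph. It has a vertex $j$ with sign $\omega_j$, vertices $(s,v)$ with signs $\sigma^s_{vj}$, and a root $o$. For each $s$, join all pairs in consecutive layers of the sequence
$$\{j\},\quad\{s\}\times\mathcal I_1,\quad\dots,\quad\{s\}\times\mathcal I_k,\quad\{o\}.$$
To an edge from $v$ in layer $i-1$ to $v'$ in layer $i\le k$, attach the points of group $s$ in $\{w\in I_v,\ z\in I_{v'}\}$. To an edge from $v$ to $o$, attach those in $\{w\in I_v,\ z>1/2\}$.

Within a group these cells are disjoint, so the observations are conditionally independent. By (8), each depends on the unrevealed signs only through the product at the ends of its edge. The points outside these cells do not depend on the unrevealed signs.

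For Poisson processes with intensities $m'p_\pm$, where $p_\pm\ge1/4$, the squared Hellinger distance is
$$2-2\exp\Big(-\frac{m'}2\int(\sqrt{p_+}-\sqrt{p_-})^2\Big)\le m'\int(p_+-p_-)^2 .$$
Put $N_0=1$, $N_i=N$ for $i\ge1$, and $x=8m'\lambda^2$. Flipping an edge between layers $i-1$ and $i$ changes $\bar d^s_{vv'}$ by at most $2/\sqrt{N_{i-1}N_i}$, because truncation is 1-Lipschitz. Flipping an edge to the root changes a coefficient of $\chi_s$ by $2\epsilon/\sqrt{MN_k}$. For these two kinds of edges we may therefore take
$$\eta_e=\frac x{N_{i-1}N_i}\qquad\text{and}\qquad\eta_e=\frac{x\epsilon^2}{MN_k}.$$

For $k=0$, the sum over paths in Lemma 4.5 is $Gx\epsilon^2/M$. For $k\ge1$, a simple path from $j$ to $o$ stays in one group and has $i\ge k$ interior vertices. There are at most $G2^{i-1}N^i$ such paths, and each has weight $(x\epsilon^2/M)\,x^iN^{-2i}$.

By (6), $x/N\le C/(Bq)$. If $k\ge1$, then $q\ge1$, so $2x/N\le1/2$ for large $B$. In all cases the sum over paths is thus at most
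$$G\,\frac{x\epsilon^2}M\Big(\frac{2x}N\Big)^k\le G(mq)^{-b}\Big(\frac C{Bq}\Big)^{k+1}=\Big(\frac CB\Big)^{k+1}.$$
Here we used $N/M\le C(k+1)^2\le C4^k$, $\epsilon^2\le J^{-2t}\le(mq)^{-b}$ and $q^{b+k+1}=G/m^b$.

Fix $B$ so large that this bound is at most $1/8$ and all earlier requirements hold. By Lemma 4.5, every guess of $\omega_j$ is wrong with probability at least $1/4$.

**Step 4: from signs to risk.** Let $\Omega'$ be the event that every group has at least $m$ points. The numbers of points are Poisson with mean $m'$ and are independent of the signs. A Chernoff bound gives $\Pr(\Omega'^c)\le Ge^{m-m'/2}=1/40$.

On $\Omega'$, select $m$ points at random in each group. They have the law of the original sample, so any estimator $\hat g$ can be applied to them. Let $\hat\omega_j\in\{-1,1\}$ be the sign of $\langle\hat g,\psi_j\rangle$, and set $\hat\omega_j=1$ outside $\Omega'$.

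Put $\mu=\vartheta^k\epsilon/\sqrt M$. Only the term $D_s^k\chi_s$ of $\varphi_s$ reaches layer $0$. On $\Omega$, the vector $(\langle P\varphi_\dagger,\psi_j\rangle)_{j\le M}$ therefore equals
$$\mu\,\mathrm{diag}(\omega)\,\frac1G\sum_s\Gamma_{s1}\cdots\Gamma_{sk}\mathbf 1 .$$
Its distance from $\mu\omega$ is at most $((1+\delta)^k-1)\mu\sqrt M\le0.11\,\mu\sqrt M$. Hence, on $\Omega\cap\Omega'$,
$$\mu^2\,\#\{j:\hat\omega_j\ne\omega_j\}\le2\|\hat g-P\varphi_\dagger\|^2+\frac{\mu^2M}{40}.$$
The expected number of errors is at least $M/4$. The complement of $\Omega\cap\Omega'$ contributes at most $3M/40$ to it. Consequently
$$\sup_{\mathcal P^\circ}E\|\hat g-P\varphi_\dagger\|^2\ge\frac{\mu^2M}2\Big(\frac14-\frac3{40}-\frac1{40}\Big)=\frac3{40}\vartheta^{2k}\epsilon^2 .$$
Finally $\vartheta^{2k}\ge e^{-1/5}\theta^{2k}$, and the minimality of $J$ gives $\epsilon^2\ge c\{(k+1)(1+L)mq\}^{-b}$. ∎

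The next proposition concerns very large numbers of groups.

**Proposition 4.7.** *There is a constant $c_2>0$ such that $R(\mathcal P^\circ)\ge c_2\theta^{2m}-1/G$.*

*Proof.* Take a level $l$ with $J=2^l\ge2A$. Let $g_1,g_2$ be the normalized sums of two disjoint families of $\lfloor J/(2A)\rfloor$ wavelets of $\mathcal V_l$ with disjoint supports. These two functions are orthonormal and bounded by $2A$. Identify their span with $\mathbb C$.

Draw one uniform sign $\omega$ and independent uniform angles $\alpha_1,\dots,\alpha_G$. Let $D_s$ be multiplication by $\theta e^{\mathrm i\alpha_s}$ on this plane, and zero on its orthogonal complement. Let $\chi_s=\omega\epsilon e^{-\mathrm im\alpha_s}$, where now $\epsilon=(1-\theta)J^{-t}$. Use the densities
$$p_s(y,z,w)=p_0(z,w)-\lambda_l\sum_{i,j=1}^2\langle g_i,D_sg_j\rangle g_i(w)g_j(z)+\lambda_l\,y\,\chi_s(w).$$
They are positive if $l$ is a sufficiently large constant, and they define a model in $\mathcal P^\circ$.

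Expand the likelihood of the $m$ observations of group $s$ as a trigonometric polynomial in $\alpha_s$. A term that depends on $\omega$ contains an odd number of factors $\chi_s$. Its frequency is an odd multiple of $m$, plus an integer of modulus at most $m-1$ coming from the factors $D_s$. This frequency is not zero, so the term averages to zero. The data are therefore independent of $\omega$.

On the other hand, $\varphi_s=\omega\epsilon e^{-\mathrm im\alpha_s}/(1-\theta e^{\mathrm i\alpha_s})$ has conditional mean $g_\omega=\omega\epsilon\theta^m$ given $\omega$, and norm at most one. So $E\|P\varphi_\dagger-g_\omega\|^2\le1/G$. For any estimator,
$$\epsilon^2\theta^{2m}\le E\|\hat g-g_\omega\|^2\le2E\|\hat g-P\varphi_\dagger\|^2+2/G.\qquad∎$$

*Proof of the lower bound in Theorem 4.1.* If $G\le m^b$, Proposition 4.6 gives the bound $cn^{-b/(1+b)}$, and $n^{-b/(1+b)}\ge m^{-b}=T$.

If $G>m^b$, the choice of $k$ gives $\kappa k\le\sqrt{b\kappa L}$ and $bL/(k+1)\le\sqrt{b\kappa L}$. Hence $\theta^{2k}q^{-b}\ge e^{-2\sqrt{b\kappa L}}$. Since $k+1\le C\sqrt{1+L}$, Proposition 4.6 gives the bound $c(1+L)^{-3b/2}T$. This is at least a constant multiple of $m^{-b}e^{-bL/(1+b)}=n^{-b/(1+b)}$.

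It remains to obtain the third term. If $G\ge2/(c_2\theta^{2m})$, it follows from Proposition 4.7. Otherwise $L\le\kappa m+C$, and
$$(1+L)^{-3b/2}T\ge c\,m^{-5b/2}e^{-C\sqrt m}\ge c\,\theta^{2m}.\qquad∎$$

### 4.2 Fair solution of the structural IV equation

The second fair target of [1] is
$$\varphi_{K_F}=\arg\min_{g\in L^2[0,1]}\frac1G\sum_s\|K_sg-r_s\|^2 .$$
On $\mathcal P^\circ$ it can be estimated from very small groups by sample splitting, as in [20, 11]. We do not claim that the exponent below is optimal. Its purpose is to separate the two targets.

We use the $L^2$-valued functions
$$\pi_J(z)=\sum_{2^l\le J}\sum_{\psi\in\mathcal V_l}\psi(z)\psi,\qquad\xi_J(w)=\sum_{2^l\le J}\lambda_l^{-1}\sum_{\psi\in\mathcal V_l}\psi(w)\psi,$$
where the inner sums run over basis functions. Both vanish for $J<1$, and for some constant $C_0$,
$$\|\pi_J(z)\|^2\le C_0J,\qquad\|\xi_J(w)\|^2\le C_0J^{2a+1}. \tag{9}$$
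Under [H1]–[H3], expectations in group $s$ satisfy
$$E[Y\xi_J(W)]=\Pi_J\chi_s,\quad E[h(Z)\xi_J(W)]=\Pi_J(\mathrm{Id}-D_s)h,\quad E[h(Z)\pi_J(Z)]=\Pi_J(f_sh). \tag{10}$$

**Proposition 4.8.** *On $\mathcal P^\circ$ the fair solution exists and is unique. If $m\ge2$, there is an estimator $\hat g$ such that*
$$\sup_{\mathcal P^\circ}E\|\hat g-\varphi_{K_F}\|^2\le C\,G^{-t/(t+2a+2)}.$$

*Proof.* Put $\Lambda_s=\mathrm{Id}-D_s$, $\Sigma=G^{-1}\sum_s\Lambda_s^*\Lambda_s$ and $u=G^{-1}\sum_s\Lambda_s^*\chi_s$. The operator $\Sigma$ preserves the levels and satisfies $\Sigma\ge(1-\theta)^2\mathrm{Id}$. The criterion splits over the levels, and the factor $\lambda_l^2$ does not affect the minimizer on $\mathcal V_l$. Thus $\varphi_{K_F}=\Sigma^{-1}u$ and $\|\varphi_{K_F}\|_t\le C$.

Work on the range of $\Pi_J$. For the first two observations of group $s$, set $\hat\Lambda_{si}h=h(Z_{si})\xi_J(W_{si})$. Define
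$$\hat\Sigma=\frac1G\sum_s\hat\Lambda_{s1}^*\hat\Lambda_{s2},\qquad\hat u=\frac1G\sum_s\hat\Lambda_{s1}^*Y_{s2}\,\xi_J(W_{s2}).$$
By (10), these are unbiased for the restriction $\Sigma_J$ of $\Sigma$ and for $\Pi_Ju$. By (9), their variances are at most $CJ^{4a+4}/G$, in Hilbert–Schmidt norm for $\hat\Sigma$.

Let $\tilde\Sigma$ be the Hilbert–Schmidt projection of $\hat\Sigma$ onto the convex set of symmetric operators that are at least $(1-\theta)^2\mathrm{Id}$. This does not increase the distance to $\Sigma_J$. For $\hat g=\tilde\Sigma^{-1}\hat u$,
$$\hat g-\Pi_J\varphi_{K_F}=\tilde\Sigma^{-1}\big\{\hat u-\Pi_Ju-(\tilde\Sigma-\Sigma_J)\Pi_J\varphi_{K_F}\big\}.$$
By (3), the risk is at most $C(J^{4a+4}/G+J^{-2t})$. Take $J=G^{1/(2t+4a+4)}$. ∎

For fixed $m\ge2$, on the same class and from the same data, the fair solution is thus estimable at a polynomial rate while the fair projection has no uniformly consistent estimator.

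## 5 Estimation with an exogenous categorical sensitive attribute

We estimate each term of the series (4) at its own resolution. Terms of high order have larger variance, but they are also smaller, so a coarser resolution suffices for them.

For each $k\in\{0,\dots,m-2\}$, take a number $\nu_k>0$ and define $J_k$ by
$$\nu_k=4C_0(k+2)J_k^{2a+1}/m .$$
In each group, form $k+2$ disjoint folds of size $\lfloor m/(k+2)\rfloor\ge m/(2(k+2))$. Let $\hat E_i$ be the average over fold $i$, for $0\le i\le k+1$. With $J=J_k$, compute
$$h_0=\hat E_0[Y\xi_J(W)],\qquad h_i=h_{i-1}-\hat E_i[h_{i-1}(Z)\xi_J(W)]\quad(1\le i\le k),$$
and then $\hat h_{s,k}=\hat E_{k+1}[h_k(Z)\pi_J(Z)]$. The estimator is
$$\hat\varphi_F=\frac1G\sum_{s=1}^G\sum_{k=0}^{m-2}\hat h_{s,k},$$
with $\hat\varphi_F=0$ if $m=1$. It is a function of $z$ alone, so it is exactly fair.

*Proof of the upper bound in Theorem 4.1.* Fix $s$ and $k$, and write $J=J_k$ and $\nu=\nu_k$.

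**Bias.** By (10) and the independence of the folds, $Eh_i=(\Pi_JD_s)^i\Pi_J\chi_s$. The error $e_i=D_s^i\chi_s-Eh_i$ satisfies
$$e_i=(\mathrm{Id}-\Pi_J)D_s^i\chi_s+\Pi_JD_se_{i-1},\qquad e_{-1}=0.$$
Since $\|D_s^i\chi_s\|_t\le2\theta^i$, (3) gives $\|e_k\|\le2(k+1)\theta^kJ^{-t}$. Using [H3] for the last fold,
$$\|E\hat h_{s,k}-f_sD_s^k\chi_s\|\le4(k+2)\theta^kJ^{-t}.$$

**Variance.** Let $v_i=E\|h_i-Eh_i\|^2$. By (9) and [H1], $v_0\le\nu$. Assumption [H3] implies $f_s\le2$, so each later step, applied to a given function $h$, has variance at most $\nu\|h\|^2$. Since $\|Eh_{i-1}\|\le2\theta^{i-1}$,
$$v_i\le\theta^2v_{i-1}+\nu\,(v_{i-1}+4\theta^{2i-2}).$$
By induction, $v_k\le(1+4k/\theta^2)\,\nu(\theta^2+\nu)^k$. The variance of $\hat h_{s,k}$ is therefore at most
$$4v_k+\nu(v_k+4\theta^{2k})\le C(k+1)\,\nu\,(\theta^2+\nu)^{k+1}.$$

The terms of (4) with $k\ge m-1$ have total norm at most $C\theta^m$. Using independence across groups and Minkowski's inequality across $k$, we obtain
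$$\big(E\|\hat\varphi_F-P\varphi_\dagger\|^2\big)^{1/2}\le C\theta^m+C\sum_{k\ge0}\bigg[\frac{(k+1)^{1+b/2}\theta^k}{(m\nu_k)^{b/2}}+\Big\{\frac{(k+1)\nu_k(\theta^2+\nu_k)^{k+1}}G\Big\}^{1/2}\bigg], \tag{11}$$
where $\nu_k$ is defined for all $k$ by the choices below.

**The case $L\le1$.** Put $q=(G/m^b)^{1/(1+b)}\le e$, and take $\nu_k=(1-\theta^2)q/(2e)$. Then $\theta^2+\nu_k\le(1+\theta^2)/2<1$, so both series in (11) converge geometrically. Since $(mq)^{-b}=q/G=n^{-b/(1+b)}$, the risk is at most $C(\theta^{2m}+n^{-b/(1+b)})$.

**The case $L>1$.** Put $q_k=e^{L/(b+k+2)}$, and take $\nu_k=\theta^2(q_k-1)$. The inequality $1-e^{-u}\ge u/(1+u)$ gives
$$\frac{\theta^2q_k}{b+k+3}\le\nu_k\le\theta^2+\nu_k=\theta^2q_k .$$
Moreover $q_k^{k+2}/G=(mq_k)^{-b}$. The $k$th term of (11) is therefore at most
$$C(k+1)^{1+b}\,m^{-b/2}\,\theta^kq_k^{-b/2}.$$
By the inequality of arithmetic and geometric means,
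$$\theta^{2k}q_k^{-b}=e^{\kappa(b+2)}\exp\Big(-\kappa(b+k+2)-\frac{bL}{b+k+2}\Big)\le Ce^{-2\sqrt{b\kappa L}}.$$

Let $k_1=\lceil2\sqrt{bL/\kappa}\rceil$. The terms with $k\le k_1$ sum to at most $Ck_1^{2+b}\sqrt T$. For $k>k_1$ we use $q_k\ge1$. These terms sum to at most $Ck_1^{1+b}m^{-b/2}\theta^{k_1}\le Ck_1^{1+b}\sqrt T$. Since $k_1\le C\sqrt L$, the risk is at most $C(\theta^{2m}+L^{2+b}T)$. ∎

Suppose finally that the $K_s$ are known. Then so are $D_s$ and $f_s=K_s^*1$. Let $\hat\chi_s$ be the average of $Y\xi_J(W)$ over group $s$. By (3), (9) and (10), the estimator $G^{-1}\sum_sf_s(\mathrm{Id}-D_s)^{-1}\hat\chi_s$ has risk at most $C(J^{-2t}+J^{2a+1}/n)$. The choice $J=n^{1/(2t+2a+1)}$ proves the claim in Remark 4.3.

## 6 An illustration

Take Example 3.1 with $a=t=1$, so that $b=2/3$, and let $G\asymp n^\gamma$. The table gives the exponent $e$ in the minimax risk $n^{-e+o(1)}$ on $\mathcal P^\circ$.

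| Target | $\gamma=0$ | $\gamma=2/5$ | $\gamma=1/2$ | $\gamma=9/10$ |
|---|---|---|---|---|
| $\varphi_\dagger$ (the best bound available from (2)) | $2/5$ | $6/25$ | $1/5$ | $1/25$ |
| $P\varphi_\dagger$ | $2/5$ | $2/5$ | $1/3$ | $1/15$ |

With known operators, the exponent $2/5$ is attained for $P\varphi_\dagger$ in every column. By Proposition 4.8, the fair solution has exponent at least $\gamma/5$. It is therefore strictly easier to estimate than the fair projection once $\gamma>10/13$.

The theorem also describes the factor $n^{o(1)}$. If $m=G=\sqrt n$, the minimax risk of the fair projection is
$$n^{-1/3}\exp\Big(-\tfrac23\sqrt{\log(\theta^{-2})\,\log n}+O(\log\log n)\Big).$$
The heterogeneity $\theta$ of the first stages thus changes the order of the risk, and not only its constant.

## 7 Conclusions

In the model of Section 3, we have found how accurately the fair projection can be estimated, for every number and size of groups, up to a logarithmic factor. For irrelevance in prediction, the bound obtained by projecting an unconstrained estimator can be improved to the full sample rate if and only if $G=O(m^b)$. Beyond that point, the need to invert an unknown operator in each group determines the risk. The choice between the two fair targets of [1] can then decide whether uniformly consistent estimation is possible.

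The lower bound carries over to every model that contains $\mathcal P^\circ$. The upper bound uses the reference operator, the uniform marginals, equal group sizes, and the values of $t$ and $\theta$. Adaptation to these quantities, the exact power of $1+L$, and severely ill-posed operators remain open.

## References

[1] S. Centorrino, J.-P. Florens and J.-M. Loubes. Fairness constraint in structural econometrics and application to fair estimation using instrumental variables. arXiv:2202.08977, 2022.

[2] M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[3] P. Hall and J. L. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33, 2005.

[4] S. Darolles, Y. Fan, J.-P. Florens and E. Renault. Nonparametric instrumental regression. *Econometrica* 79, 2011.

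[5] X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 2011.

[6] D. Meunier, Z. Li, T. Christensen and A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

[7] M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Annals of Statistics* 36, 2008.

[8] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics* 50, 2022.

[9] K. Fukuchi and J. Sakuma. Demographic parity constrained minimax optimal regression under linear model. arXiv:2206.11546, 2022.

[10] Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

[11] L. van der Laan, N. Kallus and A. Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.

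[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

[13] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 2008.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[15] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[16] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30, 2020.

[17] V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica* 81, 2013.

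[18] M. H. Pesaran and R. Smith. Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68, 1995.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13, 1995.
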